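# ON-LINE TRACKING WITH A BLACK-BOX LCP SOLVER: ORDER VERSUS SUBPROBLEM SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the solution of a parametric generalized equation can be tracked with $m$ well-posed linear complementarity problems (LCPs) per time step, when each may carry $p$ complementarity pairs in addition to those of the feasible set. The mapping is strongly monotone and known, the feasible polytope is accessed only through the LCP solver, and error bounds must be uniform over polytopes. For mappings, in any dimension, whose nonlinear part is a combination of $d$ squares of linear forms, and for $p=\lfloor\gamma\log_2(1/\Delta t)\rfloor$, the optimal order in the time step $\Delta t$ is exactly

$$2^m+2(2^m-1)\gamma/d.$$

The lower bound holds for randomized schemes with unlimited memory, on convex programs with $O(1/\Delta t)$ linear constraints. In this model, second order is therefore optimal for one ordinary LCP per step and fourth order for two, and $o(\log(1/\Delta t))$ additional pairs do not raise these orders. Conversely, for every smooth, strongly convex objective, one convex quadratic program per step with $O(\log(1/\Delta t))$ additional inequalities attains any prescribed order.

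**Key words.** generalized equations, on-line optimization, complementarity, order barrier, lower bounds

**AMS subject classifications.** 49J40, 65K15, 68Q25, 90C31, 90C33

## 1. Introduction

On-line optimization schemes follow the solution of a time-dependent problem by solving a few simpler problems at each sampling time. For smooth equations, one linear system per step can deliver any order of accuracy, because the solution can be extrapolated from its past. With inequality constraints, extrapolation fails at active-set changes. The linear system is then replaced by a linear complementarity problem (LCP) or a quadratic program (QP), whose solver finds the new active set.

Zavala and Anitescu [15] analyze this strategy for strongly regular generalized equations (GEs) over a polyhedral set [9]. They show that one Newton step in the sense of Josephy [5], that is, one LCP, keeps the tracking error at $O(\Delta t^2)$. Dontchev, Krastanov, Rockafellar, and Veliov [4] obtain $O(\Delta t^4)$ with two linearized problems per step. Both schemes leave the constraints to the subproblem solver, and neither estimate counts active-set changes. These analyses do not say whether memory, higher derivatives, or a better-designed LCP could give a higher order.

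The lower bounds known to us concern a different resource. The tracking bounds in [7, 13] apply to gradient methods, and the bounds in [2, 6] count function and derivative evaluations for static problems. None limits a scheme that knows the mapping completely. On the constructive side, the higher-order Newton methods in [1, 12] reach arbitrary order, but their subproblems are semidefinite programs.

Here we treat both the number and the size of the LCPs as resources. We assume strong monotonicity, allow access to the feasible polytope only through the solver, and ask for bounds that are uniform over polytopes. Suppose that the nonlinear part of the mapping consists of $d$ squares. We first construct a scheme that uses $m$ monotone LCPs per step, each with $p$ additional pairs, and has error

$$O\big(\Delta t^{2^m}\,4^{-(2^m-1)p/d}\big).$$

Our main result is a lower bound of the same form, with $d$ replaced by a number that tends to $d$ as the dimension grows. Together they determine the optimal order. We then show that a logarithmic enlargement gives arbitrary order for all smooth, strongly convex objectives, with a single convex QP per step.

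The constructions use Yarotsky's approximation of the square [14] and the polygon formulation of Ben-Tal and Nemirovski [3]. Both papers also bound the quality of approximations by counting pieces or faces. That count alone does not bound a tracking scheme, whose subproblems need not approximate the mapping and can be chosen adaptively. We combine it with an anticoncentration estimate and a randomized resisting oracle in the tradition of [8].

Section 2 defines the model. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats general smooth objectives, and Section 6 lists open questions.

## 2. Generalized Equations

Let $\Omega\subset\mathbb R^n$ be compact and convex, and let $K\subseteq\Omega$ be a nonempty polytope with normal cone $\mathcal N_K$. We consider

$$0\in F(w,t)+\mathcal N_K(w),\qquad t\in[0,1].\tag{2.1}$$

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. The sampling times are $t_k=k\Delta t$, with $\Delta t=1/N$.

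**Assumption 1.** *$F$ is continuously differentiable, and $v^TF_w(w,t)v\ge\frac12\|v\|^2$ for all $v$ and all $(w,t)\in\Omega\times[0,1]$.*

Under this assumption, (2.1) has a unique solution $w_t^*$. It is strongly regular with constant $2$, and it is Lipschitz in $t$ with constant $L_w=2\max\|F_t\|$. Neither constant depends on $K$. The exact order will be obtained for the following class.

**Assumption 2.** *For a matrix $A$, vectors $c_i$, and unit vectors $v_i$,*

$$F(w,t)=Aw+b(t)+\sum_{i=1}^d c_i\,(v_i^Tw)^2 .$$

Every time-independent quadratic nonlinearity has this form with $d\le n(n+1)/2$.

### 2.1. The Unconstrained Case

If the constraints stay inactive and $F$ is smooth, then $w_t^*$ is smooth. Extrapolation from $j$ previous values predicts it within $O(\Delta t^j)$, and one Newton step reduces the error to $O(\Delta t^{2j})$, given starting values of that accuracy. Thus one linear system per step imposes no limit on the order. The limits proved below are caused by the constraints.

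### 2.2. Subproblems and Schemes

A *subproblem with $p$ additional pairs* is a mixed LCP

$$0\in G(w,z,\tilde z)+\mathcal N_K(w),\qquad 0\le z\perp H(w,z,\tilde z)\ge0,\qquad E(w,z,\tilde z)=0.\tag{2.2}$$

Here $G,H,E$ are affine, $z\in\mathbb R^p$, and $\tilde z$ is a free vector of any dimension. The ordinary linearized GE has $p=0$.

The *model* of (2.2) is the set $\Gamma\subset\mathbb R^{2n}$ of pairs $(w,G(w,z,\tilde z))$ for which the last two conditions hold. It is a union of at most $2^p$ convex polyhedra, one for each complementarity pattern. Solving (2.2) amounts to finding $(w,g)\in\Gamma$ with $-g\in\mathcal N_K(w)$.

**Definition 2.1.** *The subproblem is well posed if (i) $\Gamma$ has dimension at most $n$, (ii) $\Gamma$ contains finitely many points of the form $(w,0)$, and (iii) a solution exists for every nonempty polytope $K\subseteq\Omega$.*

Examples are affine models with nonsingular matrices, graphs of continuous strongly monotone maps, and subdifferentials of finite strongly convex functions. Monotonicity is not required.

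**Definition 2.2.** *A scheme is given $F$, $\Omega$, $N$, and $w_0^*$. It obtains further information about $K$ only by submitting well-posed subproblems. The solver returns a solution and the constraints of $K$ that are active there; if there are several solutions, the solver chooses one. The scheme outputs $\bar w_1,\dots,\bar w_N$. It has order $r$ for $F$ if*

$$\max_k\big(\mathbb E\|\bar w_k-w_{t_k}^*\|^2\big)^{1/2}\le C\Delta t^r$$

*for all small $\Delta t$, uniformly over $K$ and the solver's choices.*

Memory, computation, and randomization are unrestricted. The schemes we construct are deterministic and proceed forward in time. Their analysis rests on a standard estimate.

**Lemma 2.3.** *Let $\Gamma$ be strongly monotone with modulus $\mu$, let $(w,g)$ solve the subproblem, and let $(w_t^*,g^*)\in\Gamma$. Then $\|w-w_t^*\|\le\|g^*-F(w_t^*,t)\|/\mu$.*

*Proof.* The two normal cone conditions give $g^T(w-w_t^*)\le0\le F(w_t^*,t)^T(w-w_t^*)$. Hence

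$$\mu\|w-w_t^*\|^2\le(g-g^*)^T(w-w_t^*)\le(F(w_t^*,t)-g^*)^T(w-w_t^*).\qquad∎$$

## 3. Approximation Results

We use the following form of the construction in [14]. For $s\in\mathbb R$ and an integer $J\ge0$, set

$$s_0=s,\qquad s_{j+1}=|s_j|-2^{-j-1},\qquad Q_J(s)=\sum_{j<J}\big(2^{-j}|s_j|-4^{-j-1}\big).$$

The function $Q_J$ is $2$-Lipschitz. Squaring the recursion and summing gives $s^2=Q_J(s)+s_J^2$. If $|s|\le1$, then $|s_j|\le2^{-j}$, so

$$0\le s^2-Q_J(s)\le4^{-J}.\tag{3.1}$$

Each absolute value costs one pair, since $|s_j|=2z_j-s_j$ when $0\le z_j\perp z_j-s_j\ge0$.

Given $\bar w\in K$ and a radius $\delta>0$, define

$$G_{\bar w,\delta}(w)=F(\bar w,t)+F_w(\bar w,t)(w-\bar w)+\delta^2\sum_{i=1}^dc_i\,Q_J\!\left(\frac{v_i^T(w-\bar w)}{\delta}\right).\tag{3.2}$$

The graph of this map is the model of a subproblem with $dJ$ additional pairs. Put $\bar c=1+\sum_i\|c_i\|$.

**Enlarged-LCP Tracking Algorithm.** Set $J=\lfloor p/d\rfloor$, $\delta_0=(L_w+1)\Delta t$, $\delta_{j+1}=4\bar c\,4^{-J}\delta_j^2$, and $\bar w_0=w_0^*$. For $k=1,\dots,N$:

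1. Set $t=t_k$ and $w^0=\bar w_{k-1}$.
2. For $j=0,\dots,m-1$, solve $0\in G_{w^j,\delta_j}(w)+\mathcal N_K(w)$ for $w^{j+1}$.
3. Output $\bar w_k=w^m$.

**Theorem 3.1.** *(Upper Bound). Let Assumptions 1 and 2 hold, and let $m\ge1$. There are $C,\Delta t_0>0$, independent of $K$ and $p$, such that for $\Delta t\le\Delta t_0$,*

$$\max_k\|\bar w_k-w_{t_k}^*\|\le C\,\Delta t^{2^m}\,4^{-(2^m-1)p/d}.$$

*Each subproblem is well posed and can be written as an affine variational inequality on $K\times\mathbb R_+^{dJ}$ with a positive definite, possibly nonsymmetric, matrix.*

*Proof.* For small $\Delta t$, the radii decrease and $\delta_1\le\Delta t$. The last term of (3.2) is $2\bar c\delta$-Lipschitz, so every model is strongly monotone with modulus $1/4$. In particular, the subproblems are well posed.

Replacing $Q_J(s)$ by $s^2$ in (3.2) gives exactly $F(w,t)$. By (3.1) and Lemma 2.3,

$$\|w^j-w_t^*\|\le\delta_j\quad\Longrightarrow\quad\|w^{j+1}-w_t^*\|\le\delta_{j+1}.$$

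If $\|\bar w_{k-1}-w^*_{t_{k-1}}\|\le\Delta t$, then $\|w^0-w_{t_k}^*\|\le\delta_0$, and therefore $\|\bar w_k-w^*_{t_k}\|\le\delta_m\le\Delta t$. The error bound follows by induction, since $\delta_m=(4\bar c\,4^{-J})^{2^m-1}\delta_0^{2^m}$.

For the last assertion, multiply the row $z_{ij}-s_{ij}$ by $4\delta^32^{-j}$. Let $w,z_{ij},s_{ij}$ now denote increments. Then $s_{i0}=v_i^Tw/\delta$, $s_{i,j+1}=2z_{ij}-s_{ij}$, and $4z_{ij}(z_{ij}-s_{ij})=s_{i,j+1}^2-s_{ij}^2$. The quadratic form of the matrix is

$$w^TF_ww+2\delta^2\sum_i(c_i^Tw)\sum_{j=1}^J2^{-j}s_{ij}+\delta^3\sum_i\sum_{j<J}2^{-j}(s_{i,j+1}^2-s_{ij}^2).$$

Summation by parts and the inequality $2\delta^2|ab|\le2\delta a^2+\frac12\delta^3b^2$ bound this below by

$$\Big(\tfrac12-\delta(d+2\bar c^2)\Big)\|w\|^2+\tfrac12\delta^3\sum_i\sum_{j=1}^J2^{-j}s_{ij}^2 .$$

For small $\delta$, this is positive unless $w=0$ and $z=0$. ∎

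**Discussion of Theorem 3.1.** For $p=0$, the algorithm takes $m$ Newton steps. Each additional pair per square divides the error bound of a step by four. For example, with $d=m=1$, about $\frac12\log_2(1/\Delta t)$ additional pairs give third order and $\log_2(1/\Delta t)$ give fourth order.

## 4. Lower Bounds

Fix $d\ge1$ and an even $n\ge2d+4$. Write $w=(x,y)\in\mathbb R^{n-1}\times\mathbb R$, let $\Omega=[-\frac14,\frac14]^n$, and take $F=\nabla_wf$ with

$$f(w,t)=\frac12\|w\|^2+y+\frac16\sum_{i=1}^dx_i^3-\frac{t}{100}\,x_{n-1}.\tag{4.1}$$

On $\Omega$, the Hessian has eigenvalues in $[\frac34,\frac54]$, so Assumptions 1 and 2 hold. Define

$$d_n=d\,\frac{n-2d-2}{n-d}.$$

**Theorem 4.1.** *(Lower Bound). Let $m\ge1$ and $0<\epsilon\le1$. There is $c=c(n,m,\epsilon)>0$ with the following property. Consider any $N\ge1$, any $p\ge0$, and any scheme for (4.1) that submits at most $(m+1-\epsilon)N$ subproblems in total, each with at most $p$ additional pairs. Then there are a polytope $K\subseteq\Omega$ with $O(nmN)$ constraints and an exact solver for which*

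$$\Big(\frac1N\sum_{k=1}^N\mathbb E\|\bar w_k-w_{t_k}^*\|^2\Big)^{1/2}\ge c\,\Delta t^{2^m}\,4^{-(2^m-1)p/d_n}.$$

*At each $w_{t_k}^*$, exactly one constraint is active, and its multiplier is positive.*

We hide each $w_{t_k}^*$ behind a sequence of increasingly shallow random cuts. We then show that one subproblem is unlikely to uncover more than one cut. Unless stated otherwise, the constants $C$ and those in $O(\cdot)$ depend only on $n$ in this section.

### 4.1. A Random Polytope

Define $\sigma(w,t)\in\mathbb R^{n-1}$ by $F(w,t)=(1+y)(-\sigma(w,t),1)$. On the ball $\|w\|\le1/50$, the map $\sigma(\cdot,t)$ is $2$-Lipschitz and has norm at most $1/2$. For a parameter $\eta\in(0,1]$, set

$$\beta=\frac1{20n},\qquad\delta_0=\frac{\Delta t}{10^4n},\qquad\delta_{j+1}=\eta\delta_j^2\ \ (j<m),\qquad\delta_{m+1}=0.$$

For each $k=0,\dots,N$, we construct a *chain* of points $u_{k,j}=(a_{k,j},b_{k,j})$, $j=0,\dots,m+1$. We omit $k$ when it is fixed. With $\sigma_j=\sigma(u_j,t_k)$, define

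$$\ell_j(x)=b_j+\sigma_j^T(x-a_j),\qquad\varphi_j(x)=\ell_j(x)+\delta_j|x-a_j|,$$

$$S_j=\{x:|x-a_j|\le3\delta_j\},\qquad Z_j=\{(x,y):x\in S_j,\ 0\le y-\ell_j(x)\le3\delta_j^2\}.$$

We call $Z_j$ a *zone*.

The first point is $u_0=(\alpha_ke_{n-1},\alpha_k^2/2)$, where $2\alpha_k+\alpha_k^3/2=t_k/100$. Then $\sigma_0=a_0$, so $\ell_0$ is a tangent plane of $\|x\|^2/2$. Moreover, $0\le\alpha_k\le1/200$ and $\alpha_{k+1}-\alpha_k\ge\Delta t/300$.

The remaining points are $u_{j+1}=\mathcal T_j(\omega^{k,j})$. The vectors $\omega^{k,j}$ are independent and uniform on $[-1,1]^n$, and for $\omega=(\xi,\omega_n)$,

$$\mathcal T_j(\omega)=\Big(a_j+\beta\delta_j\xi,\ \ \ell_j(a_j+\beta\delta_j\xi)+\tfrac12(3+\omega_n)\delta_j^2\Big).$$

Finally, let

$$K=\{(x,y)\in\Omega:\ y\ge\varphi_{k,j}(x)\text{ for all }k,j\}.$$

Each $\varphi_{k,j}$ contributes at most $2(n-1)$ linear constraints.

**Lemma 4.2.** *For every value of the random vectors, the following hold.*

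*(a) The zones of one chain are nested. Zones of different chains are disjoint. All lie in the interior of $\Omega$.*

*(b) If $(x,y)\notin Z_{k,j}$ and $y\ge\varphi_{k,j}(x)$, then $y>\varphi_{k,i}(x)$ for all $i>j$.*

*(c) On $S_{k,j}$, we have $\varphi_{k,j}>\varphi_{k,i}$ for $i<j$, and $\varphi_{k,j}>\varphi_{k',i}$ for $k'\ne k$ and all $i$.*

*(d) If $w\in K\cap Z_{k,j}$ and $-g\in\mathcal N_K(w)$, then $g=\tau(F(w,t_k)+r)$ with $\tau\ge0$ and $\|r\|\le C_1\delta_j$, where $C_1$ depends only on $n$.*

*(e) $w_{t_k}^*=u_{k,m+1}$. Only the constraint $y\ge\ell_{k,m+1}(x)$ is active there, and its multiplier is positive.*

*Proof.* By induction, all points lie in the ball of radius $1/100$, and $\|u_{j+1}-u_j\|\le2\beta\sqrt n\,\delta_j$. Hence $\|\sigma_{j+1}-\sigma_j\|_1\le\delta_j/5$. Also $|a_{j+1}-a_j|\le\delta_j/20$. For both $\chi=\ell_{j+1}$ and $\chi=\varphi_{j+1}$, it follows that

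$$\delta_j^2-\tfrac14\delta_j|x-a_{j+1}|\ \le\ \chi(x)-\ell_j(x)\ \le\ 2\delta_j^2+\tfrac14\delta_j|x-a_{j+1}|.\tag{4.2}$$

On $S_{j+1}\subset S_j$, this gives $\delta_j^2-\delta_j^3\le\ell_{j+1}-\ell_j\le2\delta_j^2+\delta_j^3$, whereas $\varphi_j-\ell_j\le\delta_j^2/10$. This proves the nesting and the first part of (c). The rest of (a) follows from the size and spacing of the $\alpha_k$.

By (4.2), $\varphi_{j+1}<\ell_j+3\delta_j^2$ on $S_j$, and $\varphi_{j+1}<\varphi_j$ outside $S_j$. This proves (b) for $i=j+1$. Induction and nesting give the general case.

Let $x\in S_{k,0}$ and $k'\ne k$. Then $\rho=\|x-a_{k',0}\|\ge30n\delta_0$. Applying (b) to $(x,\varphi_{k',0}(x))$, we obtain

$$\varphi_{k',i}(x)\le\varphi_{k',0}(x)\le\tfrac12\|x\|^2-\tfrac12\rho^2+\delta_0\rho<\tfrac12\|x\|^2-\tfrac92n\delta_0^2\le\varphi_{k,0}(x).$$

This completes (c).

By (a) and (c), only constraints from $\varphi_{k,i}$ with $i\ge j$ can be active in $Z_{k,j}$. Their slopes are $\sigma_j+O(\delta_j)=\sigma(w,t_k)+O(\delta_j)$, which gives (d). Finally, (c) shows that $u_{m+1}$ is feasible with a single active constraint. Its inward normal $(-\sigma_{m+1},1)$ is a positive multiple of $F(u_{m+1},t_k)$, which gives (e). ∎

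### 4.2. Reach of a Single Subproblem

We use two classical inequalities. The first is Esseen's concentration inequality [11, Chapter 7]: for a random vector $Y\in\mathbb R^l$,

$$\mathbb P(|Y|\le\theta)\le C_l\,\theta^l\int_{|s|\le1/\theta}\big|\mathbb E\,e^{\mathrm is^TY}\big|\,ds.\tag{4.3}$$

The second follows from van der Corput's lemma [10, Chapter VIII]:

$$\Big|\int_{-1}^1e^{\mathrm i(as^2+bs)}\,ds\Big|\le C\max(|a|,|b|)^{-1/2}.\tag{4.4}$$

**Lemma 4.3.** *Let $\omega$ be uniform on $[-1,1]^n$, and let $L\subset\mathbb R^{n+d}$ be an affine subspace of dimension at most $n$. For $\theta>0$,*

$$\mathbb P\Big(\operatorname{dist}\big((\omega,\omega_1^2,\dots,\omega_d^2),L\big)\le\theta\Big)\le C\theta^{d/2}.$$

*Proof.* Enlarge $L$ so that it is defined by $d$ independent equations. Choose a $d\times d$ minor of largest modulus, and call its coordinates *basic*. By Cramer's rule, the equations express each basic coordinate as an affine function of the nonbasic ones, with linear coefficients in $[-1,1]$. On the event in question, all $d$ residuals are $O(\theta)$.

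Let $I$ be the set of indices $i\le d$ for which both $\omega_i$ and $\omega_i^2$ are basic. These variables occur only in their own equations. Conditionally on all other variables, the equations for $\omega_i$, $i\in I$, hold within $O(\theta)$ with probability $O(\theta^{\#I})$.

Let $Y$ collect the residuals of the $l=d-2\,\#I$ equations that do not involve these variables. Their basic coordinates belong to distinct variables $\omega_i$. The phase $s^TY$ is a sum of univariate quadratics in the $\omega_i$, and the coefficient of the $j$th basic coordinate is exactly $s_j$. Independence and (4.4) give

$$\big|\mathbb E\,e^{\mathrm is^TY}\big|\le C\prod_{j=1}^l|s_j|^{-1/2}.$$

By (4.3), $|Y|=O(\theta)$ has probability $O(\theta^{l/2})$. The product of the two bounds is $O(\theta^{d/2})$. ∎

Fix $k$, $j<m$, and $u_j$. We say that a model $\Gamma$ *hits* $Z_{j+1}$ if it contains a pair $(w,g)$ with

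$$w\in Z_{j+1},\qquad g=\tau(F(w,t_k)+r),\qquad\tau\ge0,\quad\|r\|\le C_1\delta_{j+1}.\tag{4.5}$$

This event depends only on $\omega^{k,j}$. By Lemma 4.2(d), a subproblem whose model does not hit $Z_{j+1}$ has no solution there, whatever the later cuts are.

The factor $\tau$ is the main difficulty. Normal cones are invariant under scaling, so a model needs to match only the direction of $F$. The coordinates in which $F$ is linear will force $\tau$ to be almost constant on each piece.

**Lemma 4.4.** *Suppose that $\theta:=\eta^{d_n/d}\le1/2$. The model of a fixed well-posed subproblem with $p$ additional pairs hits $Z_{j+1}$ with probability at most $C\,2^p\eta^{d_n/2}$.*

*Proof.* It suffices to prove the bound $C\theta^{d/2}$ for one convex piece of $\Gamma$. Let $\Lambda$ be its affine hull, so that $\dim\Lambda\le n$. Write $u,\delta,\mathcal T,\omega$ for $u_j,\delta_j,\mathcal T_j,\omega^{k,j}$, let $T$ be the linear part of $\mathcal T$, and omit $t_k$. Note that $\eta\le\theta$.

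For $w\in Z_{j+1}$, we have $|x-a_{j+1}|\le3\eta\delta^2$ and

$$y-\ell_j(x)=\tfrac12(3+\omega_n)\delta^2+O(\eta\delta^3).$$

Hence $\mathcal T^{-1}w=\omega+O(\eta)$. By Definition 2.1(ii) and convexity, the piece has at most one point with $g=0$. Hits with $\tau=0$ therefore have probability $O(\eta^n)$.

For $\tau>0$, define the affine bijection

$$\Xi_\tau(w,g)=\Big(\mathcal T^{-1}w,\ \ \frac2{\beta^2\delta^2}\Big[\frac g\tau-F(u)-F_w(u)(w-u)\Big]\Big),$$

and put $\Lambda_\tau=\Xi_\tau(\Lambda)$. By (4.1), a hit with factor $\tau$ satisfies

$$\Xi_\tau(w,g)=\Phi(\omega)+O(\eta),\qquad\Phi(\omega)=\big(\omega,(\omega_1^2,\dots,\omega_d^2,0,\dots,0)\big).\tag{4.6}$$

Let $\Pi_\tau$ be the orthogonal projector onto the direction space of $\Lambda_\tau$, and let $q=n/2-d\ge2$. Call $\tau$ *transverse* if the linear map

$$a\mapsto(I-\Pi_\tau)(a,0),\qquad a\in\{0\}^d\times\mathbb R^{n-d},\tag{4.7}$$

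has at least $q$ singular values that are at least $\theta$.

*Transverse factors.* Fix a transverse $\tau$ and condition on $\omega_1,\dots,\omega_d$. The condition $\operatorname{dist}(\Phi(\omega),\Lambda_\tau)=O(\eta)$ confines the other coordinates to width $O(\eta/\theta)$ in $q$ orthogonal directions. Its probability is thus $O((\eta/\theta)^q)$.

To treat all transverse factors together, let $o_\tau$ be the point of $\Lambda_\tau$ nearest the origin. Then

$$\operatorname{dist}(\Phi,\Lambda_\tau)=\|(I-\Pi_\tau)\Phi-o_\tau\|,$$

and only factors with $\|o_\tau\|\le C$ can produce a hit. The subspace $\Lambda_\tau$ has a base point and a basis that are affine in $1/\tau$. The entries of $(\Pi_\tau,o_\tau)$ are therefore rational functions of $\tau$ whose degrees are bounded in terms of $n$.

Consequently, $(0,\infty)$ splits into $O(1)$ intervals on which all these entries are monotone. The relevant factors then split into $O(1/\eta)$ groups, within each of which every entry varies by at most $\eta$. Choose a transverse representative in each group that has one. By (4.6) and a union bound, a hit with a transverse factor has probability at most

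$$C\eta^{-1}(\eta/\theta)^q=C\theta^{d/2},$$

where the equality uses $d_n/d=(2q-2)/(2q+d)$.

*Other factors.* If $\tau$ is not transverse, the map (4.7) has norm at most $\theta$ on a subspace of dimension $n-d-q+1=n/2+1$. Project the corresponding vectors $(a,0)$ with $\Pi_\tau$. Since $\theta\le1/2$, this gives a subspace of the same dimension whose elements $(a',b')$ satisfy $\|b'\|\le2\theta\|a'\|$. In the original coordinates, it is a subspace $V_\tau$ of the direction space of $\Lambda$ on which

$$\|\Delta g/\tau-F_w(u)\Delta w\|\le\beta^2\delta^2\theta\,\|T^{-1}\Delta w\|.\tag{4.8}$$

Fix one nontransverse factor $\tau_0$, if there is any. For any other such $\tau$, the intersection $V_\tau\cap V_{\tau_0}$ has dimension at least two. It contains a nonzero vector with $(T^{-1}\Delta w)_n=0$. For this vector, (4.8) implies $\Delta w\neq0$, and the definition of $T$ gives $\|T^{-1}\Delta w\|\le\|\Delta w\|/(\beta\delta)$.

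Since $\|F_w(u)\Delta w\|\ge\frac34\|\Delta w\|$, both $\|\Delta g\|/\tau$ and $\|\Delta g\|/\tau_0$ equal $\|F_w(u)\Delta w\|$ up to a relative error of at most $2\beta\delta\theta$. Therefore

$$\tau/\tau_0=1+O(\delta\theta).$$

A hit with a nontransverse factor has $\|w-u\|=O(\delta)$, and so

$$g/\tau_0=F(w)+(\tau/\tau_0-1)F(u)+O(\theta\delta^2).$$

Thus $\Xi_{\tau_0}(w,g)$ equals $\Phi(\omega)+O(\theta)$ plus a multiple of $(0,F(u))$. Apply the linear map

$$(a,\zeta)\mapsto\Big(a,\ \big(\zeta_i-\zeta_nF_i(u)/F_n(u)\big)_{i\le d}\Big).$$

It has norm $O(1)$, annihilates $(0,F(u))$, and sends $\Phi(\omega)$ to $(\omega,\omega_1^2,\dots,\omega_d^2)$. It sends $\Lambda_{\tau_0}$ to a fixed affine subspace of dimension at most $n$. Lemma 4.3 bounds the probability of these hits by $C\theta^{d/2}$. ∎

### 4.3. Proof of Theorem 4.1

Take $\eta=\eta_0\,4^{-p/d_n}$. Choose $\eta_0=\eta_0(n,m,\epsilon)$ so small that Lemma 4.4 applies and gives a probability of at most $\epsilon'=\epsilon/(2(m+1)^2)$. Draw $K$ as in Section 4.1, independently of the scheme's random choices.

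The solver reveals the random vectors gradually. A chain is *closed* if all its vectors have been revealed. It is *open at depth* $j\le m$ if exactly $\omega^{k,0},\dots,\omega^{k,j-1}$ have been revealed; we then call $Z_{k,j}$ *hidden*. Initially, chain $0$ is closed, which accounts for the knowledge of $w_0^*$. The other chains are open at depth $0$.

Zones are closed sets. By Lemma 4.2(b), the revealed vectors therefore determine $K$, its normal cones, and its active constraints outside the hidden zones. If a submitted subproblem has a solution outside these zones, the solver returns one by a fixed rule and reveals nothing new.

Otherwise, Definition 2.1(iii) guarantees a solution in some hidden zone for every value of the unrevealed vectors. By Lemma 4.2(a) and (c), whether the hidden zone of a chain contains a solution depends only on that chain. Hence some chain has a solution in its hidden zone for *every* value of its unrevealed vectors. If this were false, we could choose an exceptional value for each chain and obtain a polytope with no solution.

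The solver *charges* the first such chain. Let $j$ be its depth.

- If $j=m$, the solver closes the chain.
- If $j<m$, it reveals $\omega^{k,j}$. If the model hits $Z_{k,j+1}$, it closes the chain. Otherwise, the chain stays open at depth $j+1$.

In every case, there is now a solution outside all hidden zones, and the solver returns one by the fixed rule.

The answers depend only on the submitted subproblems and the revealed vectors. The same is true of each decision to reveal another vector. The unrevealed vectors therefore remain independent and uniform, conditionally on the history.

A chain closed without a hit has been charged $m+1$ times, and each subproblem causes at most one charge. At most $(m+1-\epsilon)N/(m+1)$ chains are closed in this way. There are at most $mN$ charges at depths below $m$, and each produces a hit with conditional probability at most $\epsilon'$. The expected number of chains that remain open is thus at least

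$$\frac{\epsilon N}{m+1}-mN\epsilon'\ge\frac{\epsilon N}{2(m+1)}.$$

If chain $k$ remains open, then $\omega^{k,m}$ is unrevealed. Condition on the history, the outputs, and all other random vectors. By Lemma 4.2(e), the first coordinate of $w_{t_k}^*$ is uniform on an interval of length $2\beta\delta_m$. The conditional mean square error is at least $\beta^2\delta_m^2/3$, so

$$\frac1N\sum_{k=1}^N\mathbb E\|\bar w_k-w_{t_k}^*\|^2\ge\frac{\epsilon\beta^2}{6(m+1)}\,\delta_m^2,\qquad\delta_m=\eta^{2^m-1}\delta_0^{2^m}.$$

This expectation includes the choice of $K$, so some fixed $K$ satisfies the same bound. The assertion about active constraints is Lemma 4.2(e). ∎

**Corollary 4.5.** *(Optimal Order). Fix $m,d\ge1$ and $\gamma\ge0$. Consider schemes with $m$ subproblems per step, each with at most $\lfloor\gamma\log_2(1/\Delta t)\rfloor$ additional pairs. The order*

$$r^*=2^m+2(2^m-1)\gamma/d$$

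*is attained for every $F$ satisfying Assumptions 1 and 2. For every $r>r^*$, there is such an $F$, in a dimension depending on $r$, for which no scheme has order $r$. With $o(\log(1/\Delta t))$ additional pairs, no scheme has order above $2^m$ for (4.1) with $d=1$ and $n=6$.*

*Proof.* Combine Theorem 3.1 with Theorem 4.1 for $\epsilon=1$, and use $d_n\to d$ as $n\to\infty$. ∎

**Discussion of Theorem 4.1.** The hard problems satisfy the regularity hypotheses of the GE analysis in [15], with constants independent of $K$ and $\Delta t$. The case $p=0$ shows that the second order of [15] and the fourth order of [4] are optimal for their numbers of LCPs in this model. The scheme may distribute its budget freely over time and postpone all outputs to the end. Even so, an average of $1.99$ ordinary LCPs per step gives only second order.

The enlargement must also grow with the number of nonlinear variables. For $n=4d\ge8$, we have $d_n=(n-4)/6$. One subproblem per step can then have order $r>2$ only if

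$$p\ge\frac{(r-2)(n-4)}{12}\log_2\frac1{\Delta t}-O(1),$$

where the last term is independent of $\Delta t$.

Two restrictions should be kept in mind. The hard polytope depends on $\Delta t$, and its active set changes at every step, so the theorem does not describe the limit $\Delta t\to0$ for one fixed $K$. It also does not cover methods that read the constraint data directly.

## 5. On-Line Convex Programming

We now drop Assumption 2. For gradient mappings, logarithmic enlargement still gives any order, and the subproblem can be a convex QP. The idea is to reproduce the higher Taylor terms of the objective by a nonnegative combination of planar Euclidean norms.

Fix an integer $r\ge3$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ whose terms have degrees $3,\dots,r$, with any fixed norm. For $\psi(s)=\sqrt{1+s^2}$, $a\in\mathbb R$, and $v\in\mathbb R^n$, define

$$P_{a,v}(\xi)=\sum_{j=3}^r\frac{\psi^{(j)}(a)}{j!}(v^T\xi)^j.$$

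**Lemma 5.1.** *There are finitely many pairs $(a_i,v_i)$ and a constant $C$ such that every $R\in\mathcal P$ equals $\sum_i\mu_iP_{a_i,v_i}$ with $0\le\mu_i\le C\|R\|$.*

*Proof.* Suppose that the convex cone generated by the $P_{a,v}$ is not all of $\mathcal P$. Then some nonzero linear functional $\mathcal L$ satisfies $\mathcal L(P_{a,v})\ge0$ for all $a,v$.

Since $\psi''(a)=(1+a^2)^{-3/2}$, each $\psi^{(j)}$ with $j\ge3$ has integral zero over $\mathbb R$. Integrating in $a$ shows that $\mathcal L(P_{a,v})$ vanishes identically. These derivatives are linearly independent, because $\psi^{(j)}(a)$ is asymptotic to a nonzero multiple of $a^{-j-1}$ as $a\to\infty$. Thus $\mathcal L$ annihilates every $(v^T\xi)^j$ with $3\le j\le r$. These powers span $\mathcal P$, a contradiction.

Now represent the elements of a basis of $\mathcal P$, and their negatives, as finite nonnegative combinations of the $P_{a,v}$. Combining these representations gives the claim. ∎

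**Theorem 5.2.** *(Arbitrary Order with One QP). Let $F=\nabla_wf$ satisfy Assumption 1, with $f$ of class $C^{r+1}$ near $\Omega\times[0,1]$. There is a scheme of order $r$ that solves one convex QP per step, with at most $C\log(1/\Delta t)$ inequalities in addition to those of $K$. The constant $C$ depends only on $n$ and $r$. Each step uses the derivatives of $f(\cdot,t_k)$ through order $r$ at one point.*

*Proof.* Let $\bar w=\bar w_{k-1}$, and let $R\in\mathcal P$ consist of the Taylor terms of degrees $3,\dots,r$ of $\xi\mapsto f(\bar w+\xi,t_k)$. For $\lambda\ge1$, apply Lemma 5.1 to $R(\cdot/\lambda)$. The coefficients satisfy $\mu_i=O(\lambda^{-3})$, uniformly in $\bar w$ and $t_k$. Define

$$M(\xi)=M_2(\xi)+\sum_i\mu_i\,\psi(a_i+\lambda v_i^T\xi),$$

where the quadratic $M_2$ is chosen so that $M$ and $f(\bar w+\cdot,t_k)$ agree through degree two at the origin. They then agree through degree $r$.

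We have $\nabla^2M_2\succeq(\frac12-O(1/\lambda))I$. Fix $\lambda$, independently of $\Delta t$ and $K$, so that $\nabla^2M_2\succeq\frac14I$. Taylor's theorem gives, for $\bar w+\xi\in\Omega$,

$$\|\nabla M(\xi)-F(\bar w+\xi,t_k)\|=O(\|\xi\|^r).$$

Next, replace $\psi$ in $M$ by

$$\psi_J(s)=\max_{0\le l<2^J}(\cos\vartheta_l+s\sin\vartheta_l),\qquad\vartheta_l=2\pi l/2^J.$$

A maximizing angle lies within $\pi2^{-J}$ of $\arctan s$, modulo $2\pi$. Since $\psi'(s)=\sin(\arctan s)$, every subgradient of $\psi_J$ at $s$ is within $\pi2^{-J}$ of $\psi'(s)$.

The epigraph of $\psi_J$ is a slice of the cone over a regular $2^J$-gon. By the construction in [3], this cone is the projection of a polyhedral cone with $O(J)$ variables and inequalities. Minimizing the modified function over $\bar w+\xi\in K$ is therefore a convex QP with $O(J)$ additional inequalities. Its optimality conditions have the form (2.2). Its model is the subdifferential of a finite, $\frac14$-strongly convex function, so it is well posed.

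Let $\bar w_k$ be the resulting point. Lemma 2.3 gives

$$\|\bar w_k-w_{t_k}^*\|=O\big(\|\bar w_{k-1}-w_{t_k}^*\|^r+2^{-J}\big).$$

Take $J=\lceil r\log_2(1/\Delta t)\rceil$. If the previous error is at most $\Delta t$, the new error is $O(\Delta t^r)$, which is again at most $\Delta t$ for small steps. Induction from $\bar w_0=w_0^*$ gives order $r$, with constants independent of $K$. ∎

**Discussion of Theorem 5.2.** The objective (4.1) satisfies these hypotheses. Hence, for fixed even $n\ge6$ and fixed $r\ge3$, the worst-case number of additional inequalities needed for order $r$ with one convex QP per step is $\Theta(\log(1/\Delta t))$.

## 6. Conclusions and Future Work

When a polytope is accessed only through a solver for well-posed LCPs, and the error bound must be uniform over polytopes, $m$ ordinary LCPs per step give order $2^m$ and in general no more. Exceeding this order requires logarithmically many additional complementarity pairs. For strongly monotone mappings with $d$ squares, in unrestricted dimension, we have determined the exact order that a logarithmic enlargement achieves.

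Three questions remain. First, the exponents $d$ and $d_n$ differ in fixed dimension. In particular, we do not know whether the enlargement needed for a dense quadratic mapping grows like $n$ or like $n^2$. Second, the LCP that attains the sharp rate is nonsymmetric, and it is open whether a convex QP can attain the same rate. Third, our upper bounds assume exact subproblem solutions. The cost of solving the enlarged problems with truncated iterations, such as those used in [15], requires a separate analysis.

## References

[1] A. A. Ahmadi, A. Chaudhry, and J. Zhang. *Higher-order Newton methods with polynomial work per iteration.* arXiv:2311.06374, 2023.

[2] Y. Arjevani, O. Shamir, and R. Shiff. *Oracle complexity of second-order methods for smooth convex optimization.* Math. Program., 178, 327–360, 2019.

[3] A. Ben-Tal and A. Nemirovski. *On polyhedral approximations of the second-order cone.* Math. Oper. Res., 26, 193–205, 2001.

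[4] A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, and V. M. Veliov. *An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities.* SIAM J. Control Optim., 51, 1823–1840, 2013.

[5] N. H. Josephy. *Newton's method for generalized equations.* Technical Summary Report 1965, Mathematics Research Center, University of Wisconsin, 1979.

[6] H. T. Kung and J. F. Traub. *Optimal order of one-point and multipoint iteration.* J. ACM, 21, 643–651, 1974.

[7] L. Madden, S. Becker, and E. Dall'Anese. *Bounds for the tracking error of first-order online optimization methods.* arXiv:2003.02400, 2020.

[8] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[9] S. M. Robinson. *Strongly regular generalized equations.* Math. Oper. Res., 5, 43–62, 1980.

[10] E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton University Press, 1993.

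[11] T. Tao and V. Vu. *Additive Combinatorics.* Cambridge University Press, 2006.

[12] L. ter Voert and E. de Klerk. *Further analysis and extension of the higher-order Newton method of Ahmadi, Chaudhry, and Zhang.* arXiv:2609.01001, 2026.

[13] B. Van Scoy and G. Bianchin. *Temporal variabilities limit convergence rates in gradient-based online optimization.* arXiv:2510.12512, 2025.

[14] D. Yarotsky. *Error bounds for approximations with deep ReLU networks.* Neural Networks, 94, 103–114, 2017.

[15] V. M. Zavala and M. Anitescu. *On-line nonlinear programming as a generalized equation.* Preprint ANL/MCS-P1641-0609, Argonne National Laboratory, 2009.
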